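# Polylogarithmic Slack Suffices for Integer Multicommodity Flows on Bidirectional Networks Whose Small Capacities Are Symmetric

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the integer multicommodity flow problem on bidirectional networks of arbitrary topology. We show that there is a polylogarithmic function $L$ of the number of nodes with the following property. Suppose that the two opposite arcs of each link either have equal capacities or both have capacity at least $L$. If $L$ times the demands can be routed fractionally, then all the demands can be routed integrally. No capacity is exceeded, even when every capacity is one, and the flow is found in expected polynomial time. For symmetric capacities, it follows that the cut condition with polylogarithmic slack guarantees an integer flow. If the equal capacities are instead allowed to differ by a factor $\beta$, slack $\beta L$ suffices.

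**Keywords:** Multicommodity Integer Flows, Bidirectional Networks, Cut Condition, Randomized Algorithm

## 1. Introduction

Let $D=(V,A)$ be a directed graph with $n$ nodes and a positive integer capacity $c(a)$ on each arc. Each commodity $i\in K$ has a source $s_i$, a sink $t_i$ and an integer demand $d(i)$. A multicommodity flow is *feasible* if it sends $d(i)$ units from $s_i$ to $t_i$ for every $i$ and respects all capacities. The integer multicommodity flow problem (IMFP) asks for a feasible integer flow. We call $D$ *bidirectional* if the reverse of every arc is also an arc. Two opposite arcs form a *link*, and the capacities are *symmetric* if the two arcs of each link have the same capacity.

The *cut condition* requires the capacity entering each node set to be at least the demand entering it. It holds *with slack* $L$ if it holds for the demands $Ld$. Myung [15] examined the relation between this condition, fractional flows and integer flows on a bidirectional cycle, a model for data traffic on a ring. He showed that the cut condition does not imply a fractional flow, and that a fractional flow does not imply a half-integer one. He also solved the IMFP on such a cycle in polynomial time. Debgupta, Skutella and Warode [7] study directed topologies on which cut conditions do give integer flows.

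On general bidirectional networks the IMFP is NP-complete, even with symmetric capacities [10]. It is therefore natural to ask how much slack guarantees an integer flow.

Without reverse arcs, the slack must be polynomial. Draw $p$ horizontal paths from $s_1$ to $t_1$ and $p$ vertical paths from $s_2$ to $t_2$, and replace each crossing by one shared arc. With unit capacities, both commodities can send $p/2$ fractionally. They cannot both send one integer unit, since arc-disjoint paths would be node-disjoint, contrary to planarity. Here $p=\Omega(\sqrt n)$.

The known general results need large capacities, violate the capacities, or give up some commodities. Randomized rounding [17] works with constant slack when all capacities are $\Omega(\log n)$. In undirected graphs, Rao and Zhou [18] route a polylogarithmic fraction of the fractional optimum if the minimum cut is $\Omega(\log^5 n)$. Chuzhoy and Li [6], improving on Chuzhoy [5], route such a fraction in any undirected graph, but use each edge up to twice, possibly in the same direction. The closest result is that of Chalermsook, Chuzhoy, Ene and Li [1]. With polylogarithmic slack they serve every commodity of an undirected instance, but exceed the capacities by a constant factor.

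In this paper, we serve every commodity and exceed no capacity.

**Theorem 1:** *There is a function $L=L(n)$, bounded by a fixed polynomial in $\log n$, with the following property. Let $\beta\ge1$, and let $D$ be a bidirectional network such that*

$$c(v,u)\ \ge\ \min\{c(u,v)/\beta,\ L\}\qquad\text{for every }(u,v)\in A. \tag{1}$$

*If the demands $\beta Ld$ have a feasible fractional flow, then the demands $d$ have a feasible integer flow. It can be found in expected polynomial time.*

Condition (1) places no restriction on a link whose two capacities are at least $L$. Symmetric capacities satisfy it with $\beta=1$.

**Corollary 2:** *On a bidirectional network with symmetric capacities, the cut condition with a suitable slack $O(L\log n)$ implies a feasible integer flow.*

Indeed, adding the inequalities for a set and its complement gives the undirected cut condition with half the slack. The undirected flow-cut gap is $O(\log n)$ [14], so $Ld$ is fractionally feasible and Theorem 1 applies. Slack $\Omega(\log n)$ is necessary in Corollary 2, even for a fractional flow [13]. Our exponent of $\log n$ is large and is not optimized. We do not know whether the factor $\beta$ in Theorem 1 can be removed.

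Section 2 uses opposite arcs to build a switching structure in any graph of large treewidth. Section 3 shows that a region containing this structure behaves exactly like one node. Section 4 routes all pairs when their ends are highly connected to each other. Section 5 removes this assumption and admits asymmetric links.

## 2. Constructing hub systems on a bidirected graph

In Sections 2–4, a *graph* $G$ is an undirected multigraph with unit capacities, and $\vec G$ is obtained by replacing each edge with two opposite arcs. For a node set $S$, let $\delta(S)$ be the set of edges with exactly one end in $S$, and let $e(S)$ be the number of edges inside $S$. A *tour* is a closed directed trail of $\vec G$, possibly a single node.

We often use the following *balance argument*. Any digraph has arc-disjoint paths that join its surpluses of out-degree to its surpluses of in-degree, one path for each unit of surplus.

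Fix an integer $\ell$ larger than a suitable absolute constant. All graphs and families of pairs have size $2^{O(\ell)}$, and all constructions take expected time $2^{O(\ell)}$. In Section 5 we take $\ell=\Theta(\log n)$. By the Chernoff bound, a sum of independent 0-1 variables is at most twice its mean plus $O(\ell)$, with high probability and simultaneously for $2^{O(\ell)}$ such sums. The output of each randomized construction can be checked, and we repeat a construction if it fails.

The *expansion* of a graph is the minimum of $|\delta(S)|/|S|$ over nonempty sets with at most half of the nodes. For each $m\ge2$, fix a simple graph $\Gamma_m$ with $m$ nodes, maximum degree $O(1)$ and expansion $\Omega(1)$. Put $Q=\ell^2$.

A *hub system of order $m$* in $G$ assigns $Q$ tours to each of at least $(1-1/\ell)m$ nodes of $\Gamma_m$, called *hubs*, so that:

- all the tours are arc-disjoint;
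- each tour of a hub shares a node with each tour of every adjacent hub.

To construct one, we play a cut-matching game along a sequence of clusters, an idea taken from [2, 5, 6]. We need two known results.

**Lemma 1:** (Chekuri and Chuzhoy [2]) *There is a constant $\kappa$ such that, if $w,r>2$ and $G$ has treewidth $k$ with $k/\log^\kappa k>\kappa wr^\kappa$, a randomized polynomial algorithm finds the following with high probability.*

1. *Disjoint connected node sets $S_1,\dots,S_r$, each with disjoint subsets $I_j,O_j\subseteq S_j$ of size $w$.*
2. *For each $j<r$, a family of $w$ paths from $O_j$ to $I_{j+1}$. All these paths are node-disjoint, and their inner nodes avoid every $S_i$.*

*Moreover, any two sets of equal size, each contained in $I_j$ or in $O_j$, are joined by that many node-disjoint paths in $G[S_j]$.*

In the cut-matching game on an even number $h$ of elements, each round begins with the first player bisecting the elements. The second player then chooses a perfect matching between the halves. The *walk* of the game moves, in each round, to the matched element with probability $1/2$, and otherwise stays.

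**Lemma 2:** (Khandekar, Rao and Vazirani [12]) *The first player has a randomized polynomial strategy with $\gamma=O(\log^2h)$ rounds after which, with high probability, the walk goes from any element to any element with probability at least $1/(2h)$.*

**Lemma 3:** *There is a constant $\kappa_1$ such that every graph of treewidth at least $m\ell^{\kappa_1}$ has a hub system of order $m$. Its tours can be assigned distinct representative nodes, each lying on its tour.*

*Proof.* Put $h=2m\ell^{12}$, so that $\gamma=O(\ell^2)$. Apply Lemma 1 with $w=2h$ and $r=6\gamma+1$.

*Switches.* A *switch* in $S_j$ is a pair of directed trails from $I_j$ to $O_j$ that pass through a common node. We claim that $S_j$ contains $h/2$ switches whose trails are arc-disjoint and have distinct ends.

Take $2h$ disjoint paths from $I_j$ to $O_j$, and extend them to a partition of $S_j$ into $2h$ connected parts. The graph of adjacent parts is connected, so it has a spanning forest of stars, each with at least one leaf.

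In a star with one leaf, join its two parts. In a star with $p\ge2$ leaves, join $\lfloor p/2\rfloor$ pairs of leaves by edge-disjoint paths through the central part. This is possible because any even multiset of nodes of a tree can be paired by edge-disjoint paths. A star with $p+1$ parts thus gives at least $(p+1)/4$ pairs. In total we get at least $h/2$ edge-disjoint connected subgraphs, each containing two of the paths.

In such a subgraph, let $R$ be a shortest path between its two paths $P$ and $P'$. One trail is $P'$. The other follows $P$, with a detour along $R$ and back on the opposite arcs. This proves the claim.

*One round.* Start $h$ trails at distinct nodes of $I_1$. They are the elements of the game. Before round $j$ they end at a set $X\subseteq I_{3j-2}$, which the first player bisects into $X_1$ and $X_2$.

Choose $h/2$ switches in $S_{3j}$. Trace their first trails back to a set $Y_1\subseteq O_{3j-1}$, and their second trails to a set $Y_2\subseteq O_{3j-1}$. By Lemma 1, there are two flows with values in $\{0,\pm1\}$ relative to a fixed orientation:

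- a flow $f$ from $X$ to $Y_1\cup Y_2$, through $S_{3j-2}$, $S_{3j-1}$ and the paths between them;
- a flow $g$ that goes from $X_1$ to $X_2$ inside $S_{3j-2}$, and from $Y_2$ to $Y_1$ inside $S_{3j-1}$.

We use Hu's sum and difference [9] with a parity correction. The net outflow of $f+g$ is even at every node, so the edges on which $f+g$ is odd form a subgraph with even degrees. Let $o$ be a circulation that is $\pm1$ on these edges and zero elsewhere. Put

$$f_1=(f+g+o)/2,\qquad f_2=(f-g-o)/2 .$$

Then $f_i$ is a flow from $X_i$ to $Y_i$ with values in $\{0,\pm1\}$. Since $f_1+f_2=f$, the two flows never use an edge in the same direction. Extend the trails along $f_1$ and $f_2$, through the switches, and on to $I_{3j+1}$. The switches give a perfect matching between the two halves, as the game requires.

*Wires and routes.* Play two complete games in succession. The trails now end at $h$ nodes of $I_r$, called *ports*. By the balance argument, arcs that are unused and lie outside $\vec G[S_r]$ contain $h$ arc-disjoint paths from the ports back to the starting nodes. Each of these paths, followed by the trail that it reaches, is a *wire*. Every port starts one wire and ends one wire. The switches cut each wire into $2\gamma+1$ *pieces*.

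For ports $x$ and $y$, define a random route as in [21]. Choose a middle wire uniformly. Take the walk of the first game from the wire starting at $x$, conditioned to end on the middle wire. Continue with the walk of the second game, conditioned to end on the wire that ends at $y$. The pieces visited form a trail from $x$ to $y$.

Choose a uniformly random set $\Sigma$ of $\sigma=2Q^2|E(\Gamma_m)|=O(m\ell^4)$ ports. Let $\psi$ be any permutation of $\Sigma$, possibly depending on $\Sigma$. Draw independent routes from $x$ to $\psi(x)$ for $x\in\Sigma$.

The distribution of the first half of a route depends only on its start, and that of the second half only on its end. By Lemma 2, each possible half has at most twice its probability under the unconditioned walk. That walk is doubly stochastic. So the probabilities that a first half uses a given piece, summed over all $h$ starts, total at most $2$. The same holds for second halves, summed over all ends.

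Two given ports both lie in $\Sigma$ with probability at most $(\sigma/h)^2$. Hence the expected number of routes that share a piece with another route is at most

$$(2\gamma+2)\,h\cdot4(\sigma/h)^2=O(m/\ell^2).$$

By Markov's inequality we may assume that there are at most $m/\ell$ such routes.

*Tours.* Join one half of $\Sigma$ to the other by disjoint paths in $G[S_r]$. Give each node of $\Gamma_m$ a list of $Q$ tour names. Assign one of the paths to each pair of names at adjacent nodes, and give its two directions to the two names.

Order the directed paths of each name cyclically, and let $\psi$ map the last node of each to the first node of the next. This is a permutation of $\Sigma$. The routes for $\psi$ complete the paths of each name to a closed walk. Discard each node of $\Gamma_m$ that has a route sharing a piece with another route. The remaining walks form a hub system. Each tour is represented by the first node of one of its directed paths in $S_r$. ∎

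## 3. Routing through a well-linked set

Call a node set $S$ *transparent* if every bijection from the arcs entering $S$ to the arcs leaving $S$ can be realized by arc-disjoint trails inside $S$. Arc-disjoint trails that pass through the contracted node of $G/S$ then lift to $G$. Thus a transparent set can be contracted without any loss.

We obtain transparent sets from hub systems. This resembles the use of clique minors by Robertson and Seymour [19], but the structure here is sparse and has to be repaired as it is used. We need the following special case of expander pruning.

**Lemma 4:** (Saranurak and Wang [20]) *There is a constant $\kappa_2$ with the following property. Suppose that at most $m/\kappa_2$ nodes of $\Gamma_m$ are deleted one at a time. We can maintain a shrinking set of undeleted nodes, the core, that has at least $m-\kappa_2i$ nodes after $i$ deletions and induces a graph of expansion at least $1/\kappa_2$.*

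The core has diameter $O(\ell)$. By [13] and randomized rounding [17], any family of pairs in which each core node occurs at most twice can be joined in the core with $O(\ell)$ paths through each node.

**Lemma 5:** *Let $a$ be a node of degree $t$ in $G$, and let $G-a$ have a hub system of order $m\ge\max\{4t,16\}$. We can find a transparent set $S$ with $a\notin S$ and $|\delta(S)|\le t$ that contains at least $m/2$ of the tours.*

*Proof.* Apply Lemma 4, first deleting the nodes that are not hubs. The procedure below *spends* tours, and we delete a hub once more than half of its tours are spent. A tour is *live* if it is unspent and its hub is in the core.

We maintain a family of directed trails, called *anchors*, assigned to distinct core hubs. Each anchor meets every live tour of its hub. We also maintain an integer flow $F$ that sends one unit from $a$ to the first node of each anchor. The flow, the anchors and the live tours are arc-disjoint, and all other arcs are *free*. Initially there are no anchors. There are never more than $t$.

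Before each step, shorten every anchor to a minimal subtrail that meets all live tours of its hub, and add the removed prefix to $F$. Its first and last nodes then lie on two different live tours of the hub. This follows from minimality if the anchor has an arc, and it is immediate otherwise.

Let $U$ be the set of nodes reachable from $a$ by free arcs and reversed arcs of $F$. A step is possible in two cases.

1. If $U$ contains a node of a live tour, augment $F$ to that node. This gives one *loose* unit of flow on a live tour.
2. Otherwise, if $U$ contains a node of an anchor, augment $F$ to that node and continue along the anchor to its end. Cancel the anchor. This gives two loose units, at its first and last nodes, on two different live tours.

For each loose unit, choose its own core hub $v$ that has no anchor and is not the hub of the unit's tour. Take a core path $u_0,\dots,u_j=v$ with $j=O(\ell)$ from the hub of that tour. Spend that tour and one further live tour of each of $u_1,\dots,u_{j-1}$, using different tours for different units. Consecutive tours meet, so we can extend $F$ along them to the tour of $u_{j-1}$. This last tour, traversed from the point of arrival, becomes the anchor of $v$.

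The number of anchors has now grown by one. Update the core. If a hub leaves it, cancel its anchor, if any, and the corresponding unit of $F$.

In $s\le m/2$ steps we spend $O(s\ell)$ tours. So we delete at most $m/\ell+O(s\ell/Q)=O(m/\ell)$ nodes, and at most $m/8$ nodes are outside the core. In particular, the hubs $v$ needed above exist. At least $s-m/8$ anchors remain, so $s\le t+m/8\le3m/8$. The procedure therefore stops with at least $7m/8$ core hubs.

When it stops, $S=V(G)\setminus U$ contains all anchors and all live tours. Every arc entering $S$ belongs to $F$, and no arc of $F$ leaves $S$. Hence $|\delta(S)|$ equals the number of anchors, and $F$ contains arc-disjoint paths that match the entering arcs with the first nodes of the anchors.

Contract $U$, and delete these paths, the anchors and the live tours. By the balance argument, the remaining arcs contain arc-disjoint paths that match the last nodes of the anchors with the leaving arcs.

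To realize a bijection, it remains to join the first node of each anchor $R$ to the last node of a prescribed anchor $R'$. If $R=R'$, use the anchor itself. Join the hubs of the other pairs in the core, with $O(\ell)$ paths through each hub. For each path, take the live tours through the first node of $R$ and the last node of $R'$, and a private live tour at each inner hub. There are enough, as each core hub has at least $Q/2$ live tours. Following these tours gives the required trails. ∎

Put $\alpha=\ell^{-5}$. A node set $C$ is *well-linked* if every partition of $C$ into two parts is crossed by at least $\alpha\min\{b_1,b_2\}$ edges, where $b_1$ and $b_2$ count the edges of $\delta(C)$ at the two parts. We will create a central node in such a set, and then reach it by a confluent flow.

**Lemma 6:** (Chen et al. [4]) *Suppose that supplies at the nodes of a digraph can be sent to $k$ sinks with at most $\eta$ units at each node. In polynomial time we can cover the supplies by node-disjoint trees, each directed towards a sink and containing supply at most $(1+\ln k)\eta$.*

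**Lemma 7:** *Let $q=\ell^{\kappa_1+7}$. Let $C$ be well-linked, let $b=|\delta(C)|$, and let $X\subseteq\delta(C)$ satisfy $|X|\le b/q+q$. We can partition $X$ into groups of size at most $2q$ with the following property. Given pairs of edges of $X$ such that no group meets two pairs, the inner ends of every pair can be joined in both directions by trails in $\vec G[C]$, all arc-disjoint.*

*Proof.* The inner ends of $\delta(C)$ lie in one component of $G[C]$. So one group suffices if $|X|\le2q$. Otherwise $b/q>q$ and $|X|\le2b/q$. Put $m=4|X|$.

Let $H=G[C]$, with one *mark* at the inner end of each edge of $\delta(C)$. Attach an outside node $a$ by the edges of $X$. We will contract transparent sets in $H$. Contraction preserves the well-linkedness inequality for the marks.

Form a graph $H^+$ with one node for each mark and one for each end of an edge of $H$. The nodes located at the same node of $H$ form a clique, and the two ends of each edge are adjacent.

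We claim that the treewidth of $H^+$ exceeds $\alpha b/8-1$. Otherwise, removing at most $\alpha b/8$ nodes leaves at most $b/2$ marks in each component. Delete the corresponding edges and marks from $H$. At least $7b/8$ marks remain, with at most $b/2$ in each component. Some union of components and its complement then both hold at least $b/4$ marks. This needs $\alpha b/4$ deleted edges, a contradiction.

By the choice of $q$, Lemma 3 gives a hub system of order $m$ in $H^+$. Contracting the cliques turns it into a hub system in $H$. Apply Lemma 5. If the transparent set has at least two nodes, contract it and repeat.

Eventually the set is a single node $z$. The clique of $z$ then contains the distinct representatives of at least $2|X|$ tours, while $z$ has degree at most $|X|$. Thus $z$ carries at least $|X|$ marks. By well-linkedness, a set that avoids $z$ and contains $x$ marks of $X$ is left by at least $\alpha x$ edges of $H$. Hence there are paths from the edges of $X$ to $z$, with at most $1/\alpha$ paths on any edge.

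Apply Lemma 6 to the digraph whose nodes are the edges of these paths and whose arcs join consecutive edges. The edges of $X$ have unit supply, and the edges at $z$ are the sinks. We obtain groups of size $O(\ell/\alpha)\le q$, which are joined to $z$ by edge-disjoint connected subgraphs of $H$.

Each given pair has exclusive use of its one or two subgraphs. Take a path in their union, use it in both directions, and undo the contractions. ∎

## 4. Integer multicommodity flow problem with highly connected terminals

Consider a family of pairs of nodes, with repetitions allowed. Its ends are the *terminals*. We call the family *routable* if there are arc-disjoint tours, one through the two ends of each pair. We begin with a standard decomposition [3, 5].

**Lemma 8:** *Every node set $U$ can be partitioned into well-linked sets with at most $|\delta(U)|/\ell^2$ edges between different parts.*

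*Proof.* Apply the $O(\ell)$-approximation for sparsest cut [13] to a part with $b$ boundary edges. Either the part is well-linked, or we split it along $x=O(\ell^{-4})b_1$ edges, where $1\le b_1\le b_2$ and $b_1+b_2=b$. The new boundary sizes are $b_1+x\le3b/4$ and $b_2+x\le b$. So the sum of $b\log b$ over all parts drops by at least

$$b_1\log(4/3)-2x\log b=\Omega(\ell^4x).$$

This sum starts at $O(\ell)|\delta(U)|$ and stays nonnegative. ∎

**Lemma 9:** *If $k$ pairs can simultaneously send one unit each fractionally in $G$, then at least $k/(8q^2)$ of them form a routable family.*

*Proof.* Randomized rounding joins all pairs by paths, with $O(\ell)$ paths on each edge. Attach a new node to the ends of the pairs by $2k$ edges, and apply Lemma 8 to the old nodes. Only $O(k/\ell)\le k/2$ pairs are separated.

In a part containing $k'$ pairs, choose $\lceil k'/q\rceil$ of them and apply Lemma 7 to their new edges. A greedy choice keeps a fraction $1/(4q)$ of these pairs with no group meeting two pairs. ∎

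We now route all pairs. Let $k(S)$ be the number of pairs separated by $S$. The proof splits the graph into several parts that each preserve the relevant cuts, as in [1, 18]. Lemma 7 lets us do this without using any arc twice.

**Lemma 10:** *There is a number $\mu=\ell^{O(1)}$ with the following property. If any two terminals are joined by $\mu$ edge-disjoint paths, and $|\delta(S)|\ge\mu k(S)$ for all $S$, then the family is routable.*

*Proof.* Let $T$ be the set of terminals. Subdivide edges so that no two terminals are adjacent.

*Clusters.* Partition the other nodes into well-linked *clusters*, initially single nodes. Let $G'$ be obtained by contracting the clusters. If a set $U$ of clusters has $e(U)>|\delta(U)|$ in $G'$, repartition its union by Lemma 8. This decreases the number of edges of $G'$, as in [5]. Such a set can be found by a minimum cut computation, because

$$e(U)-|\delta(U)|=\tfrac12\sum_{v\in U}\deg v-\tfrac32|\delta(U)|.$$

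So we may assume that, in $G'$,

$$e(U)\le|\delta(U)|\qquad\text{for every set }U\text{ of clusters}. \tag{2}$$

*Short paths to the terminals.* For each edge between two clusters, put a unit supply at one of its ends. By (2), a set $U$ of clusters holds supply at most $2|\delta(U)|$. Thus the supply can be sent to $T$ when each edge has capacity $4$. Take such an integer flow of minimum total length.

By duality there is an integer potential $\pi$, zero on $T$, such that flow moves only to lower potential, and every edge whose potential drops by at least two carries $4$ units. For $i\ge1$ let $U_i=\{v:\pi(v)\ge i\}$. At most $2|\delta(U_i)|$ units leave $U_i$. So at least half of the edges of $\delta(U_i)$ end at potential $i-1$. By (2),

$$e(U_{i-1})\ge e(U_i)+\tfrac12|\delta(U_i)|\ge\tfrac32e(U_i)\qquad(i\ge2).$$

Hence $e(U_i)=0$ for some $i=O(\ell)$, and every flow path has $O(\ell)$ edges. We obtain, for each edge $e$ of $G'$, a path $P_e$ from an end of $e$ to a terminal $\tau(e)$, containing no other terminal. If $e$ has a terminal end, $P_e$ is that single node.

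*Hops.* For each cluster $C$ with $b\ge2$ boundary edges, identify $\delta(C)$ with the nodes of $\Gamma_b$. For each edge $\{e,e'\}$ of $\Gamma_b$ with $\tau(e)\ne\tau(e')$, choose a simple path between these terminals inside $P_e\cup\{e,e'\}\cup P_{e'}$. Call it a *hop*. Each hop has $O(\ell)$ edges, and each edge lies on $O(1)$ hops. Let $J$ be the graph on $T$ with one edge for each hop.

Let $R$ be a nonempty proper subset of $T$. Colour the terminals in $R$ red and the others blue. Give each edge $e$ of $G'$ the colour of $\tau(e)$, and each cluster the majority colour of its edges. An edge between nodes of different colours is in the minority at some cluster. By the expansion of the graphs $\Gamma_b$, there are $O(|\delta_J(R)|)$ such edges. They form a cut of $G$ separating $R$ from $T\setminus R$. Therefore

$$|\delta_J(R)|\ge\Omega(\mu)\max\{1,k(R)\}. \tag{3}$$

*Two samplings.* At most $|T|^{2j}$ cuts of a graph on $T$ are within a factor $j$ of the minimum [11]. A union bound gives the following consequence. Suppose that the minimum cut is at least $\ell^2/p$, and that a random subgraph keeps fewer than $px/2$ edges of any given cut of size $x$ with probability at most $\exp(-px/8)$. Then, with high probability, it keeps a fraction $p/2$ of every cut. We take $\mu$ large enough for both uses below.

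First keep each hop independently with probability $1/(q\ell)$. Every cut keeps a fraction $1/(2q\ell)$. Let $X_C$ be the set of edges of $\delta(C)$ on kept hops. By the Chernoff bound, $|X_C|\le|\delta(C)|/q+q$. Apply Lemma 7 to each $X_C$. Two kept hops *conflict* if they meet a common group. Each conflicts with fewer than $\Delta=q\ell^2$ others.

Next activate each kept hop independently with probability $1/(2\Delta)$. A hop *survives* if it is active and no conflicting hop is active, which has probability at least $1/(4\Delta)$. Place each survivor independently and uniformly in one of $N=q^2\ell^2$ graphs $J_1,\dots,J_N$.

Among any $x$ kept hops, at least $x/\Delta^2$ have disjoint closed neighbourhoods in the conflict graph. These enter a given $J_i$ independently. So the consequence above applies with $p=1/(4\Delta^3N)$. By (3), if $\mu$ is a large enough fixed power of $\ell$, every $J_i$ satisfies the cut condition with slack $\ell^2$. By [14], all pairs can be routed fractionally in each $J_i$.

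*Routing.* For $i=1,\dots,N$, apply Lemma 9 in $J_i$ to the pairs not yet routed. Since $(1-1/(8q^2))^N\le\exp(-\ell^2/8)$, no pair is left.

The survivors share no group, and hence no edge. By Lemma 7 they can all be realized in both directions by arc-disjoint trails of $\vec G$. Substituting these trails gives the required tours. ∎

## 5. Algorithm for the integer multicommodity flow problem on a bidirectional network

We now prove Theorem 1. We use one more known result.

**Lemma 11:** (Räcke [16]; Harrelson, Hildrum and Rao [8]) *For a connected graph $G$ on $n$ nodes, we can find in polynomial time a tree whose leaves are the nodes of $G$, with the following property. Give each tree edge $f$ the capacity $u(f)$ of the corresponding cut of $G$. Then any demands that fit in the tree can be routed fractionally in $G$ with congestion $O(\log^3n)$.*

Let $\ell=\lceil\kappa_3\log n\rceil$ for a large constant $\kappa_3$, and put

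$$\lambda=\mu\ell^5,\qquad L=\lambda^3 .$$

**Reduction to unit pairs.** Call a link *thick* if both of its capacities are at least $L$, and *thin* otherwise. Build a graph $G$ on $V$ as follows. A thin link whose smaller capacity is $g$ gives $g$ parallel edges. A thick link gives $4\lambda$ parallel edges, half of which are called *spare*. The rest of the capacity of a thick link will be used directly.

Merge commodities with the same source and sink. By linear programming, find a fractional flow for $d$ with load at most $c(a)/(\beta L)$ on each arc $a$, and decompose it into at most $n^4$ paths. By (1), each arc of a thin link has load at most $g/L<1$.

Route the integer part of each path value. This uses only thick links. Split the remainder into at most $n^4$ *pairs*, each with a fractional flow of value one. Spread the flow on each thin link evenly over its edges. Then each thin edge carries at most $2/L$, and each thick arc $a$ carries at most $c(a)/L$.

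**Choosing a region.** Call the ends of the pairs and of the thick links *terminals*. Choose an inclusion-minimal set $M$ that contains a terminal and has $t=|\delta(M)|<2\lambda$. The whole node set is a candidate, and a minimal set is found by repeated minimum cut computations. By minimality, $G[M]$ is connected.

No thick link leaves $M$, and the total flow across $\delta(M)$ is at most $4\lambda/L<1/2$. Hence $M$ separates no pair. For each pair inside $M$, discard the paths that leave $M$ and rescale its flow to value one. The loads at most double.

If $M$ is split into parts $M_1$ and $M_2$ that both contain terminals, then $|\delta(M_1)|,|\delta(M_2)|\ge2\lambda$. So the number of edges between them is

$$\tfrac12\bigl(|\delta(M_1)|+|\delta(M_2)|-t\bigr)>\lambda .$$

Let $G_0$ be $G[M]$ without its spare edges. Each thick link still has $2\lambda$ edges, so any two terminals of $M$ are $\lambda$-edge-connected in $G_0$.

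We will route the pairs inside $M$ so that $M$ is transparent with respect to the unused arcs.

**Routing each pair many times.** Apply Lemma 11 to $G_0$. A flow path consists of thick arcs and *legs*, which are its maximal subpaths of thin edges. The ends of a leg are terminals, and we keep only these ends.

Suppose that the tree paths of two legs of the same flow path share an edge. Replace everything from the start of the earlier leg to the end of the later one by a single leg. Its tree path lies in the union of the two old tree paths. Repeat this, and drop legs with equal ends. The resulting *itinerary* uses each tree edge $f$ at most once, and only if the original path crosses the cut of $f$.

For each pair inside $M$, draw $4\lambda$ itineraries independently according to its flow. A thick arc $a$ is used $O(\lambda c(a)/L+\ell)$ times with high probability. Likewise, a tree edge $f$ is used $O(\lambda u(f)/L+\ell)$ times. If $f$ is used at all, it separates two terminals, so $u(f)\ge\lambda$. Its load is therefore $O(\ell/\lambda)\,u(f)$.

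By Lemma 11, the chosen legs satisfy the cut condition in $G_0$ with slack $\Omega(\lambda/\ell^4)\ge\mu$. Lemma 10 gives arc-disjoint tours for all of them. Call an itinerary together with the tours of its legs a *chain*. Each pair has $4\lambda$ chains, and any one of them routes it.

**Making the region transparent.** If $t=0$, keep any one chain for each pair. Otherwise contract all nodes outside $M$ to one node $a_0$, and let $W$ be the resulting bidirected graph, including the spare edges. Choose a terminal $z\in M$. By minimality, every subset of $M$ containing $z$ has at least $t$ boundary edges. So $W$ has a flow of value $t$ from $a_0$ to $z$.

We find such a flow that avoids the tours of one chain of every pair. Initially all chains are *reserved*. Suppose that $F$ is an acyclic integer flow of value less than $t$ that avoids the tours of the reserved chains. Every thick link has a spare arc outside $F$ in each direction. With these arcs, each reserved chain is strongly connected in the residual graph, and it contains the source of its pair.

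Take an augmenting path in $W$, and process the pairs one at a time. If the current walk uses tours of reserved chains of a pair, consider its first and last arcs on these tours. Replace the portion from the first arc to the last by a walk through the first chain to the source of the pair, and then through the last chain. This inserts no arc from the tours of another pair.

At the end, the walk uses tours of at most two reserved chains of each pair. Release those chains, shorten the walk to a path, augment $F$, and remove any cycles from $F$.

After $t$ augmentations, at most $2t<4\lambda$ chains of each pair have been released. Route each pair on a chain that is still reserved, and delete the tours of these chains from $W$. In-degrees and out-degrees remain equal. So, by the balance argument, the $t$ paths of $F$ can be supplemented by $t$ paths from $z$ to $a_0$, with all $2t$ paths arc-disjoint. Every entering arc is now joined to $z$, and $z$ is joined to every leaving arc. Thus $M$ is transparent with respect to the unused arcs.

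**Iteration.** Contract $M$ to a node that is not a terminal, and remove its pairs and thick links. The flows of the other pairs survive the contraction with no increase in load, so no slack is lost. Repeat until no terminal remains, which takes at most $n$ iterations. Then undo the contractions in reverse order, using transparency.

Every arc of $\vec G$ is used at most once, so the thin links respect their capacities. A thick arc $a$ is used directly by itineraries in only one iteration. Its total load, from the integer parts, the itineraries and its edges in $G$, is at most

$$\frac{c(a)}{L}+O\!\left(\frac{\lambda c(a)}{L}+\ell\right)+4\lambda\ \le\ c(a),$$

because $c(a)\ge L=\lambda^3$. All demands are met, and every step takes expected polynomial time. This proves Theorem 1. ∎
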